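# Sampling Diverse Sets Under Matroid Constraints by Local Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search by single swaps finds a diverse basis of a matroid. We show that the same search, run with the Metropolis rule, also *samples* diverse bases in polynomial time. This holds for every matroid given by an independence oracle and for arbitrary relevance weights, in three settings. Writing $k$ for the rank, a basis may be weighted by

- $\exp(\beta\cdot\text{sum of pairwise distances})$, for the generalized Jaccard distance and $0\le\beta\le 1/\log_2(2k)$;
- the same expression, for the Euclidean distance between unit vectors and $0\le\beta\le1/\sqrt2$;
- the product of its pairwise distances, for any distance of negative type with polynomially bounded aspect ratio.

In each case we also obtain a fully polynomial randomized approximation scheme for the total weight. Unless NP = RP, no such scheme exists in the first two settings for any fixed $\beta\ge6$, or for general metrics of diameter one at $\beta=k^{-1+\epsilon}$.

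The positive results follow from one theorem. The basis-exchange graph of a matroid keeps inverse-polynomial expansion under any positive pair interaction whose matrix has one positive eigenvalue, unit diagonal and polynomially bounded entries. Such distributions need not be log-concave.

## 1. INTRODUCTION

An aggregator website chooses a few documents to stand for many. Abbassi, Mirrokni and Thakur [1] modeled this choice as maximizing the sum of pairwise distances subject to a matroid constraint, which can for instance limit the number of documents from one publisher. They measured distance by the generalized Jaccard distance between topic vectors, and proved that local search by single swaps is a $1/2$-approximation in every metric.

An optimizer returns one page. If every visitor sees that page, then documents that are almost as good are never shown, and the site learns nothing about them. A natural remedy is to draw the page at random, with a bias towards diverse pages. There are two standard ways to introduce the bias.

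- In the *sum model*, a feasible set $B$ has weight $\exp(\beta\,\mathrm{diversity}(B))$. Among all distributions with the same expected diversity, this one has the largest entropy.
- In the *product model*, the weight of $B$ is the product of its pairwise distances, so a single pair of near-duplicates makes the page unlikely. For powers of the Euclidean distance this is a discrete log-gas.

Both distributions are stationary for a noisy version of the local search of [1]. We ask whether that search converges quickly.

For $\beta=0$ it does, by the theorem of Anari, Liu, Oveis Gharan and Vinzant [3]. That theorem rests on log-concavity, which an arbitrarily weak pair interaction can destroy (Section 5). Treating the interaction as a small perturbation calls for $\beta$ of order $1/k$ or less, since each document interacts with $k-1$ others. We show that this barrier is essentially real for general metrics, and that it disappears for the Jaccard distance.

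### 1.1 Our Contributions

**Sampling and counting diverse bases.** Let $\mathcal M$ be a matroid of rank $k$ on $n$ documents, given by an independence oracle. Let $\lambda_p>0$ be the relevance weight of document $p$, and put
$$\lambda(B)=\prod_{p\in B}\lambda_p,\qquad \mathrm{diversity}(B)=\sum_{\{p,q\}\subseteq B}\ell(p,q).$$

**THEOREM 1.1.** *Let $\mu$ be the distribution on the bases of $\mathcal M$ proportional to one of the following weights.*

1. *$\lambda(B)e^{\beta\,\mathrm{diversity}(B)}$, where $\ell$ is the generalized Jaccard distance and $0\le\beta\le1/\log_2(2k)$.*
2. *$\lambda(B)e^{\beta\,\mathrm{diversity}(B)}$, where $\ell$ is the Euclidean distance between unit vectors of any dimension and $0\le\beta\le1/\sqrt2$.*
3. *$\lambda(B)\prod_{\{p,q\}\subseteq B}\ell(p,q)$, where $\ell$ is of negative type and $1/\Delta\le\ell(p,q)\le1$ for $p\ne q$.*

*Metropolis local search, started at a basis maximizing $\lambda$, is within total variation distance $\epsilon$ of $\mu$ after $k^2n^{6+o(1)}(k^2+\log(1/\epsilon))$ steps in cases 1 and 2, and after $\mathrm{poly}(n,\Delta,\log(1/\epsilon))$ steps in case 3. The total weight has a fully polynomial randomized approximation scheme, whose running time in case 3 is also polynomial in $\Delta$.*

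These values of $\beta$ are large enough to force high diversity. Take $\lambda\equiv1$. There are at most $n^k$ bases, so a sample falls more than $(k\ln n+s)/\beta$ below the maximum diversity with probability at most $e^{-s}$. At the largest allowed $\beta$, the average pairwise distance of a typical sample is therefore within an additive $O(\log n\log k/k)$ of optimal in case 1, and $O(\log n/k)$ in case 2.

**A general expansion theorem.** Our main technical result is Theorem 3.1. It applies to weights $\lambda(B)\prod_{\{p,q\}\subseteq B}A_{pq}$, where $A$ is a symmetric matrix with positive entries, unit diagonal and exactly one positive eigenvalue. The bound is polynomial in $n$ and in the largest entry of $A$, and it does not depend on $\lambda$.

The proof has three steps.

1. We let the matroid and the interaction see two slightly different sets, and build a flow through these relaxed states.
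2. We project the flow onto bases. Although one swap can change a weight exponentially, an argument with extra copies of documents shows that the change is concentrated, uniformly in $k$. This gives expansion for sets of probability $1/2$.
3. We pass to all sets by changing the relevance weights.

**Limits.** Unless NP = RP, the range of $\beta$ for counting is optimal up to a constant factor in case 2 and up to a factor $O(\log k)$ in case 1. For general metrics of diameter one, counting is hard already at $\beta=k^{-1+\epsilon}$ (Theorem 5.1).

**Organization.** Section 2 gives definitions and the facts we quote. Section 3 presents the algorithm and proves the expansion theorem. Section 4 derives Theorem 1.1, and Section 5 proves the lower bounds.

### 1.2 More Related Work

**Diversity maximization.** The factor $1/2$ under matroid constraints was also obtained by Borodin, Lee and Ye [5]. For distances of negative type, Cevallos, Eisenbrand and Zenklusen [7] showed that local search achieves $1-O(1/k)$. We do not improve these ratios. Our results concern the whole distribution and its normalizing constant.

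**Sampling with pair interactions.** Eldan, Koehler and Zeitouni [11] proved rapid mixing for Ising models whose interaction has small spectral width. Kumar, Sarkar, Tian and Zhu [16] treat subsets of a fixed size $k$ with interactions of order $1/k$. Stronger repulsive interactions are handled under one-sided spectral conditions in [2, 8, 13]. To our knowledge, no earlier mixing bound covers interactions as strong as ours under an arbitrary matroid constraint.

**Common bases of two matroids.** The closest work in technique consists of the recent approximation schemes for counting common bases, by OpenAI [17] and by Chen and Liu [9]. Pairing one polynomial with that of a dual matroid appears in [4]. Passing through reweighted states with one defect goes back to Jerrum, Sinclair and Vigoda [14].

The flow construction in Lemma 3.4 follows the approach that we associate with this line of work, and we claim no novelty for it. We prove it in full because we need it for general Lorentzian weights. Our contribution is the connection with diversity, together with the passage to the plain swap chain, which has no defect states and no learned weights. For common bases that chain can be disconnected. Lemma 3.6 is an elementary localization argument in the spirit of [10].

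## 2. PRELIMINARIES

### 2.1 Diversity Sampling Problems

**Documents and weights.** Let $D$ be a set of $n$ documents and $\mathcal M$ a matroid on $D$ of rank $k$. We assume $2\le k<n$, as the other cases are trivial. For a symmetric matrix $A$ with positive off-diagonal entries, put
$$\varphi(S)=\prod_{\{p,q\}\subseteq S}A_{pq},\qquad Z=\sum_{B\text{ basis}}\lambda(B)\varphi(B),\qquad \mu(B)=\frac{\lambda(B)\varphi(B)}Z. \tag{1}$$
Pairs are unordered and consist of distinct documents. The sum model has $A_{pq}=e^{\beta\ell(p,q)}$, and the product model has $A_{pq}=\ell(p,q)$.

A *fully polynomial randomized approximation scheme* (FPRAS) estimates $Z$ within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$. We count oracle calls and arithmetic operations. Computing acceptance probabilities to polynomially many bits is enough.

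**Clusters.** In the clustered problem of [1], each of several possibly overlapping clusters contributes an independent set of a prescribed size. Suppose these sets must be disjoint and the instance is feasible. Their possible unions are then the bases of a single matroid, namely the union of the truncated restrictions of $\mathcal M$ to the clusters. So our results apply to the set of all representatives.

**Expansion.** Write $B\sim B'$ if two $k$-sets differ by one swap. For a family $U$ of $k$-sets, define
$$\mathrm{cut}_\mu(U)=\sum_{B\in U,\ B'\notin U,\ B\sim B'}\min\{\mu(B),\mu(B')\},\qquad h(\mu)=\min_{0<\mu(U)<1}\frac{\mathrm{cut}_\mu(U)}{\min\{\mu(U),\mu(U^c)\}}.$$
Two properties are immediate.

- **(E1)** $\mathrm{cut}_\mu(U)$ is a concave function of $\mu$.
- **(E2)** If the ratio of two weight functions always lies in an interval $[c,ec]$, then the expansions of the two distributions differ by a factor of at most $e$.

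### 2.2 Distance Functions

Suppose each document $p$ has a nonzero vector of topic weights $w(p,t)\ge0$. The *generalized Jaccard distance* is
$$\ell(p,q)=1-\frac{\sum_t\min\{w(p,t),w(q,t)\}}{\sum_t\max\{w(p,t),w(q,t)\}}.$$

A symmetric function $\ell\ge0$ with $\ell(p,p)=0$ is of *negative type* if $\sum_{p,q}z_pz_q\ell(p,q)\le0$ whenever $\sum_pz_p=0$. Examples are the Jaccard, cosine and $\ell_1$ distances (see [7]), and $\|p-q\|_2^\gamma$ for $0<\gamma\le2$ [18].

A *repulsion matrix* is a symmetric matrix with positive entries, unit diagonal and exactly one positive eigenvalue. Its $2\times2$ principal minors are nonpositive, so all its entries are at least $1$.

### 2.3 Lorentzian Polynomials

Lorentzian polynomials are a class of homogeneous polynomials with nonnegative coefficients. We use only the following facts.

**PROPOSITION 2.1** (Brändén and Huh [6]; for part 2 see also [4]).

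1. *A nonzero multi-affine homogeneous polynomial of degree $m\ge2$ with nonnegative coefficients is Lorentzian if its support is the set of bases of a matroid and the Hessian of each $(m-2)$-fold partial derivative has at most one positive eigenvalue. The Hessian of any Lorentzian quadratic has at most one positive eigenvalue.*
2. *The basis generating polynomial of a matroid is Lorentzian.*
3. *The class is closed under products, partial derivatives, and substitution of nonnegative linear forms for the variables.*
4. *Every Lorentzian polynomial is a limit of Lorentzian polynomials whose coefficients are all positive. The multi-affine part of a Lorentzian polynomial is Lorentzian.*

To *extract* a pair of variables $\{x,y\}$ from a multi-affine polynomial, set $x=y=z$, differentiate in $z$, and set $z=0$. This keeps the monomials containing exactly one of $x,y$ and erases that variable from them. By part 3, extraction preserves the Lorentzian property.

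## 3. DIVERSITY SAMPLING UNDER MATROID CONSTRAINTS

The algorithm proposes a random swap and accepts it with a probability that depends on the change in weight.

> **Metropolis local search**
>
> **Input:** A matroid $\mathcal M$ on $D$, weights $\lambda$ and $A$, and a number of steps $T$.
> **Output:** A basis $B$.
> **Initialize:** Let $B$ be a basis maximizing $\lambda(B)$, found greedily.
> **Repeat** $T$ times:
> 1. Choose $p\in B$ and $q\in D$ uniformly at random.
> 2. If $q\notin B$ and $B'=B-p+q$ is a basis, set $B:=B'$ with probability $\frac12\min\{1,\mu(B')/\mu(B)\}$.

We first bound the expansion, and then deduce the running time.

**THEOREM 3.1.** *Let $A$ be a repulsion matrix with largest entry $\kappa$, and let $\mu$ be given by (1) for any matroid and any positive weights $\lambda$. For every integer $r\ge1$,*
$$h(\mu)\ge\frac1{8n^2L},\qquad\text{where }L=\left(32n^3\kappa^{(r+1)(r+2)}\right)^{1/r}.$$
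*In particular $h(\mu)\ge1/(256n^5\kappa^6)$, and $h(\mu)\ge n^{-2-o(1)}$ if $\kappa$ is bounded by a constant.*

Fix $D$, $k$ and $A$. Let $\mathcal G$ be the class of all distributions (1), over all rank-$k$ matroids on $D$ and all positive $\lambda$. This class is closed under conditioning on $p\in B$ or on $p\notin B$, which makes $p$ a coloop or a loop. For a set $S$ we write $x^S=\prod_{p\in S}x_p$.

### 3.1 The Effect of One Swap

**LEMMA 3.2.** *For a repulsion matrix on a set $D'$ and $2\le m\le|D'|$, the polynomial $P_m(x)=\sum_{S\subseteq D',\,|S|=m}\varphi(S)x^S$ is Lorentzian.*

PROOF. The support is a uniform matroid. Differentiating twice in one variable gives zero. For a set $T$ of size $m-2$, the Hessian of $\partial^TP_m$ is supported on $D'\setminus T$. There it equals $\varphi(T)\,G(A-I)G$, where $G$ is diagonal with $G_{pp}=\prod_{q\in T}A_{pq}$. Taking a principal submatrix, subtracting $I$ and applying a congruence cannot increase the number of positive eigenvalues. Proposition 2.1(1) applies. □

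The polynomial
$$Q(y)=\sum_{B\text{ basis}}\lambda(B)\,y^{D\setminus B}$$
is also Lorentzian, being a rescaling of the basis generating polynomial of the dual matroid.

For $p\in D$ let $R_p(B)=\prod_{q\in B}A_{pq}$. If $p\in B$ and $q\notin B$, then
$$\frac{\varphi(B-p+q)}{\varphi(B)}=\frac{R_q(B)}{A_{pq}R_p(B)}\le\frac{R_q(B)}{R_p(B)}. \tag{2}$$
The last ratio can vary exponentially in $k$. The next lemma shows that, after one normalization, its moments are bounded independently of $k$.

**LEMMA 3.3.** *Let $\mu\in\mathcal G$ and $p,q\in D$. Put $W=g\,R_q/R_p$, where $g=\mathbb E_\mu[R_p/R_q]$. Then $\mathbb E_\mu[W^{-1}]=1$, and $\mathbb E_\mu[W^m]\le\kappa^{m(m+1)}$ for every integer $m\ge0$.*

PROOF. We first show that every distribution in $\mathcal G$ satisfies
$$\mathbb E[R_p^2]\;\mathbb E[R_q^2]\le\kappa^2\,\mathbb E[R_pR_q]^2. \tag{3}$$
Enlarge $D$ by $N\ge2$ copies of $p$ and $N$ copies of $q$, repeating the corresponding rows and columns of $A$. The result is again a repulsion matrix. Form $P_{k+2}(x)Q(y)$, with $P_{k+2}$ on the enlarged set and $Q$ unchanged.

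Extract $\{x_j,y_j\}$ for each original document $j$. A term $x^Sy^{D\setminus B}$ survives exactly when $S$ consists of $B$ and two of the new copies. Now set the variables of all copies of $p$ to $u$, and those of all copies of $q$ to $v$. Up to the factor $Z$, we obtain the Lorentzian quadratic
$$\binom N2\mathbb E[R_p^2]\,u^2+N^2A_{pq}\,\mathbb E[R_pR_q]\,uv+\binom N2\mathbb E[R_q^2]\,v^2.$$
Its Hessian has positive trace and at most one positive eigenvalue, so its determinant is nonpositive. Letting $N\to\infty$ gives (3).

For an integer $m$, the function $W^m/R_p^2$ is a constant times a product of positive factors, one for each element of $B$. Reweighting $\mu$ by it therefore gives a member of $\mathcal G$. For that member, (3) reads
$$\mathbb E_\mu[W^m]\;\mathbb E_\mu[W^{m+2}]\le\kappa^2\,\mathbb E_\mu[W^{m+1}]^2.$$
So the sequence $\ln\mathbb E_\mu[W^m]$ has second differences at most $2\ln\kappa$. It vanishes at $m=0$, and also at $m=-1$ by the choice of $g$. Summing twice gives the claim. □

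### 3.2 A Flow Through Relaxed States

Let $f(z)=\sum_Xf(X)z^X$ be a multi-affine Lorentzian polynomial of degree $n$ in $2n$ variables, which are grouped into $n$ pairs. Distinguish one pair $\{a,b\}$, and call the other pairs *ordinary*. A *frame* is a set consisting of one variable from each ordinary pair.

Let $F$ be a real function on the $n$-sets of variables. With $Y$ ranging over frames, define
$$c_a=\sum_Yf(Y+a),\qquad F_a=\frac1{c_a}\sum_Yf(Y+a)F(Y+a),$$
and define $c_b$ and $F_b$ in the same way. Let $d$ be the total weight of the sets that contain both $a$ and $b$, miss one ordinary pair, and meet every other ordinary pair once.

**LEMMA 3.4.** *If $c_a,c_b>0$, then for any real numbers $\theta_Y$,*
$$c_ac_b(F_a-F_b)^2\le(c_a+c_b+2d)\sum_Y\sum_{u\notin Y}f(Y+u)\big(F(Y+u)-\theta_Y\big)^2.$$

PROOF. Both sides are continuous in $f$. By Proposition 2.1(4), we may assume that $f(X)>0$ for every $n$-set $X$.

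Order the ordinary pairs. A *node* $\sigma$ of depth $s$ is a choice of one variable from each of the first $s$ of them. The nodes form a binary tree whose leaves are the frames. Let $V_\sigma$ consist of $a$, $b$ and the $s$ unchosen variables of those pairs. For distinct $u,v\in V_\sigma$ put
$$c_\sigma(u)=\sum_Tf(\sigma\cup T+u),\qquad d_\sigma(u,v)=\sum_{T'}f(\sigma\cup T'+u+v),\qquad d_\sigma(u,u)=0.$$
Here $T$ picks one variable from every later pair, and $T'$ picks one variable from all but exactly one of the later pairs. At a leaf, $d_\sigma=0$.

*The flow.* We define numbers $t_\sigma(u)$, for $u\in V_\sigma$, such that
$$\sum_{u\in V_\sigma}t_\sigma(u)c_\sigma(u)=0. \tag{4}$$
At the root let $t(a)=1/c_a$ and $t(b)=-1/c_b$. Suppose $t=t_\sigma$ is defined and the next pair is $\{x,y\}$. For $u\in V_\sigma$ we have $c_\sigma(u)=c_{\sigma+x}(u)+c_{\sigma+y}(u)$. So by (4) we may set
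$$\delta=\sum_{u\in V_\sigma}t(u)c_{\sigma+x}(u)=-\sum_{u\in V_\sigma}t(u)c_{\sigma+y}(u),\qquad c=c_{\sigma+x}(y)=c_{\sigma+y}(x).$$
Both children keep the values of $t$ on $V_\sigma$, and
$$t_{\sigma+x}(y)=-\delta/c,\qquad t_{\sigma+y}(x)=\delta/c. \tag{5}$$
Then (4) holds at both children.

*Its energy.* Define
$$\Psi(\sigma)=\sum_ut_\sigma(u)^2c_\sigma(u)-\sum_{u,v}t_\sigma(u)t_\sigma(v)d_\sigma(u,v).$$
We claim that $\Psi(\sigma+x)+\Psi(\sigma+y)\le\Psi(\sigma)$.

Differentiate $f$ in the variables of $\sigma$, and extract all pairs after $\{x,y\}$. The result is a Lorentzian quadratic in the variables $V_\sigma\cup\{x,y\}$. Its Hessian $H$ has zero diagonal and $H(x,y)=c$. For $u,v\in V_\sigma$,
$$H(u,x)=c_{\sigma+x}(u),\qquad H(u,y)=c_{\sigma+y}(u),$$
$$d_\sigma(u,v)=d_{\sigma+x}(u,v)+d_{\sigma+y}(u,v)+H(u,v).$$
Also $d_{\sigma+x}(u,y)=d_{\sigma+y}(u,x)$, so by (5) the new cross terms of the two children cancel. Extending $t$ by zero on $x$ and $y$, we get
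$$\Psi(\sigma+x)+\Psi(\sigma+y)-\Psi(\sigma)=t^{\top}Ht+2\delta^2/c.$$

Let $w=\mathbf 1_x+\mathbf 1_y$ and $t'=t+(\delta/c)(\mathbf 1_x-\mathbf 1_y)$. Then $w^{\top}Hw=2c>0$ and $w^{\top}Ht'=0$. Since $H$ has at most one positive eigenvalue,
$$0\ge t'^{\top}Ht'=t^{\top}Ht+4\delta^2/c-2\delta^2/c.$$
This proves the claim. Summing over the tree gives
$$\sum_Y\sum_{u\notin Y}t_Y(u)^2f(Y+u)\le\Psi(\emptyset)=\frac{c_a+c_b+2d}{c_ac_b}. \tag{6}$$

*Its endpoints.* A set $Y+u$ with $u\notin\{a,b\}$ contains a whole ordinary pair. It arises from exactly two frames, which differ only in that pair. By (5), its two coefficients $t$ are opposite. Using this, and (4) at the leaves, we obtain
$$F_a-F_b=\sum_Y\sum_{u\notin Y}t_Y(u)f(Y+u)\big(F(Y+u)-\theta_Y\big).$$
The Cauchy–Schwarz inequality and (6) finish the proof. □

### 3.3 From Relaxed States to Swaps

**LEMMA 3.5.** *Let $L$ be as in Theorem 3.1. If $\mu\in\mathcal G$ and $\mu(U)=1/2$, then $\mathrm{cut}_\mu(U)\ge1/(16n^2L)$.*

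PROOF. Consider first any $\mu\in\mathcal G$, any family $U$, and any document $p$ with $\alpha=\mu(p\in B)\in(0,1)$. We show that
$$\alpha(1-\alpha)\big(\mu(U\mid p\in B)-\mu(U\mid p\notin B)\big)^2\le2nL\,\mathrm{cut}_\mu(U)+\frac1{8n}. \tag{7}$$

For $q\ne p$, let $W_q=g_qR_q/R_p$ be the variable of Lemma 3.3, and put $g_p=1$. Rescaling the variables of $P_k(x)Q(y)$ and multiplying by a constant gives a multi-affine Lorentzian polynomial $f$ of degree $n$ in which $x^Sy^{D\setminus B}$ has coefficient
$$f(S,B)=\frac{\lambda(B)\varphi(S)}Z\cdot\frac{\prod_{q\in S}g_q}{\prod_{q\in B}g_q}.$$
Here $S$ is any $k$-set and $B$ is a basis. We call $(S,B)$ a *state* and identify it with its set of variables.

Apply Lemma 3.4 to the pairs $\{x_q,y_q\}$, with $a=x_p$ and $b=y_p$. Let $F$ be $1$ on the states with $B\in U$, and $0$ on all other sets. By (2), the states that occur in the lemma are as follows.

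- A state meeting every pair once has $S=B$ and weight $\mu(B)$. Thus $c_a=\alpha$, $c_b=1-\alpha$, and the left side of the lemma is the left side of (7).
- A state counted in $d$ has $S=B-q+p$ for some $q$, and weight at most $\mu(B)/W_q(B)$. By Lemma 3.3, $d\le n-1$. Hence $c_a+c_b+2d\le2n$.
- A state $Y+u$ with $u\notin\{a,b\}$ has $S=B-p+q$ for some $q$, and weight at most $\mu(B)W_q(B)$.

Call a state $Y+u=(S,B)$ *heavy* if its weight exceeds $L\mu(B)$, and *light* otherwise. Since $L\ge1$, only states of the third kind can be heavy. By Lemma 3.3, their total weight is at most
$$\sum_{q\ne p}\mathbb E_\mu\big[W_q\mathbf 1\{W_q>L\}\big]\le nL^{-r}\kappa^{(r+1)(r+2)}=\frac1{32n^2}.$$

For each frame $Y$, let $X_Y$ be a light state $Y+u$ of largest weight, and put $\theta_Y=F(X_Y)$. If there is no such state, put $\theta_Y=0$. Each heavy state arises from two frames, so heavy states contribute at most $1/(16n^2)$ to the double sum in Lemma 3.4.

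Now let $X=Y+u$ be a light state with $F(X)\ne\theta_Y$. Let $B$ and $B'$ be the bases in $X$ and $X_Y$. Exactly one of them is in $U$. The two states differ by exchanging one variable, and each has $n-k$ variables of type $y$. So both exchanged variables are of type $y$, and $B\sim B'$. Since both states are light and $f(X)\le f(X_Y)$,
$$f(X)\le L\min\{\mu(B),\mu(B')\}.$$

Each pair $\{B,B'\}$ is charged at most once. Indeed, the $y$-variables of $Y$ are those indexed by $D\setminus(B\cup B')$, and they determine the frame. The frame determines $X_Y$, and the pair then determines $X$. So light states contribute at most $L\,\mathrm{cut}_\mu(U)$. This proves (7).

Finally, suppose $\mu(U)=1/2$. Draw $B$ from $\mu$ and reveal, one document at a time, whether it belongs to $B$. The variance of $\mathbf 1_U$ is the sum of the expected squared increments of its conditional expectation. Given the past, the expected squared increment is zero or equals the left side of (7) for a conditional distribution in $\mathcal G$. By (E1), the average cut of these conditional distributions is at most $\mathrm{cut}_\mu(U)$. Summing over the $n$ steps gives
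$$\tfrac14\le2n^2L\,\mathrm{cut}_\mu(U)+\tfrac18. \qquad\square$$

Because of its additive error, (7) says nothing about families of very small probability. We reach them by using the fact that Lemma 3.5 holds for all relevance weights.

**LEMMA 3.6.** *Suppose $\mathrm{cut}_\mu(U)\ge\gamma$ whenever $\mu\in\mathcal G$ and $\mu(U)=1/2$. Then $\mathrm{cut}_\mu(U)\ge2\gamma\mu(U)$ whenever $\mu\in\mathcal G$ and $\mu(U)\le1/2$.*

PROOF. We use induction on the size of the support of $\mu$. We may assume $0<\mu(U)<1/2$, so the support has at least two bases. Choose a document $p$ that lies in some but not all of them. Conditioning on whether $p\in B$ gives $\mu=\alpha\mu_1+(1-\alpha)\mu_0$ with $0<\alpha<1$. Here $\mu_0,\mu_1\in\mathcal G$ have smaller supports, and we name them so that $\mu_0(U)\le\mu_1(U)$.

If $\mu_1(U)\le1/2$, apply induction to both and use (E1).

Otherwise there is $\alpha'\in(\alpha,1)$ such that $\mu'=\alpha'\mu_1+(1-\alpha')\mu_0$ has $\mu'(U)=1/2$. This distribution is obtained from $\mu$ by changing $\lambda_p$, so it lies in $\mathcal G$. Moreover,
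$$\mu=\frac\alpha{\alpha'}\,\mu'+\Big(1-\frac\alpha{\alpha'}\Big)\mu_0.$$
The desired inequality holds for $\mu'$ by hypothesis and for $\mu_0$ by induction. By (E1), it holds for $\mu$. □

PROOF OF THEOREM 3.1. Combine Lemmas 3.5 and 3.6. For the two particular bounds, take $r=1$ and $r=\lceil\sqrt{\ln n}\,\rceil$. □

### 3.4 Running Time and Counting

**Running time of the local search.** The algorithm is a lazy reversible Markov chain with stationary distribution $\mu$. The stationary flow between adjacent bases is $\min\{\mu(B),\mu(B')\}/(2kn)$, so its conductance is $h(\mu)/(2kn)$. A lazy reversible chain of conductance $\Phi$, started at $B_0$, is within total variation distance $\epsilon$ of $\mu$ after $2\Phi^{-2}\ln(1/(\epsilon\mu(B_0)))$ steps [19].

Let $K$ be the ratio of the largest to the smallest off-diagonal entry of $A$. Our initial basis maximizes $\lambda$, so $\mu(B_0)\ge n^{-k}K^{-k^2}$. It therefore suffices to take
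$$T\ge\frac{8k^2n^2}{h(\mu)^2}\Big(k\ln n+k^2\ln K+\ln\frac1\epsilon\Big). \tag{8}$$
This bound holds for every distribution of the form (1).

**Counting.** We use the standard reduction of [15]. Process the documents in order. For each one, estimate by sampling the probability that it belongs to $B$, given the earlier decisions, and fix the outcome with the larger estimate. Each conditional distribution has the form (1) with the same $A$ and $k$, so the same sampler applies.

With polynomially many samples, all estimates have additive error at most $\epsilon/(10n)$ with probability at least $3/4$. Each chosen outcome has estimated probability at least $1/2$. The decisions determine a basis $B^*$, and the product of the estimates approximates $\mu(B^*)$ closely enough to give $Z=\lambda(B^*)\varphi(B^*)/\mu(B^*)$ within a factor $1\pm\epsilon$.

## 4. FROM DISTANCES TO REPULSION MATRICES

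In this section, products, powers and functions of matrices are taken entrywise. We use Schur's theorem that entrywise products of positive semidefinite (PSD) matrices are PSD. We also use that the all-ones matrix minus a PSD matrix has at most one positive eigenvalue.

### 4.1 Generalized Jaccard Distance

**LEMMA 4.1.** *Let $\ell$ be the generalized Jaccard distance and $0\le\beta\le1/\log_2(2k)$. There are a repulsion matrix $A$ with entries at most $e$ and a constant $c>0$ such that, for all $p,q$,*
$$e^{-1/k^2}\le\frac{cA_{pq}}{e^{\beta\ell(p,q)}}\le e^{1/k^2}.$$

PROOF. The case $\beta=0$ is trivial, so let $\beta>0$. Since $k\ge2$, we have $\beta\le1/2$. Put $w_p=\sum_tw(p,t)$ and
$$s_{pq}=\frac{\sum_t\min\{w(p,t),w(q,t)\}}{w_p+w_q}.$$
Then $0\le s_{pq}\le1/2$, $s_{pp}=1/2$, and $1-\ell=s/(1-s)$. The identities
$$\min\{u,v\}=\int_0^\infty\mathbf 1\{z<u\}\mathbf 1\{z<v\}\,dz,\qquad\frac1{u+v}=\int_0^\infty e^{-uz}e^{-vz}\,dz$$
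and Schur's theorem show that $s$ is PSD.

For $|z|<1$, expand
$$\exp\Big(-\frac{\beta z}{1-z}\Big)=1-\sum_{m\ge1}a_mz^m,\qquad a_m=\sum_{j=1}^m(-1)^{j-1}\frac{\beta^j}{j!}\binom{m-1}{j-1}.$$
In absolute value, term $j+1$ of $a_m$ is $\beta(m-j)/(j(j+1))$ times term $j$. This ratio is at most $\beta(m-1)/2$. Hence $a_m\ge0$ for all $m\le N$, where $N=\lfloor2/\beta\rfloor+1$.

In the unit disk we have $\mathrm{Re}\,\frac z{1-z}\ge-\frac12$, so Cauchy's estimate gives $|a_m|\le e^{\beta/2}$ for all $m$. Let
$$A'=1-\sum_{m=1}^Na_ms^m.$$
This matrix has at most one positive eigenvalue and a constant diagonal. Since $N\ge2\log_2(2k)$, each entry differs from $e^{-\beta(1-\ell)}$ by at most $e^{\beta/2}2^{-N}\le e^{\beta/2}/(4k^2)$.

The relative error is thus at most $e^{3\beta/2}/(4k^2)\le0.53/k^2$. So $A'$ has positive entries, each within a factor $e^{\pm1/k^2}$ of $e^{-\beta(1-\ell)}$. Dividing $A'$ by its diagonal value gives a repulsion matrix $A$ with entries at most $e^{\beta+2/k^2}\le e$. □

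### 4.2 Unit Vectors

**LEMMA 4.2.** *If $\ell(p,q)=\|v_p-v_q\|_2$ for unit vectors $v_p$, and $0\le\beta\le1/\sqrt2$, then $e^{\beta\ell}$ is a repulsion matrix with entries at most $e^{\sqrt2}$.*

PROOF. Let $G$ be the Gram matrix of the vectors, and put $H=1-\sqrt{1-G}$ and $b=\sqrt2\beta\le1$. Then $e^{\beta\ell}=e^be^{-bH}$. The power series of $1-\sqrt{1-z}$ has nonnegative coefficients and converges on $[-1,1]$, so $H$ is PSD. Also $H=(G+H^2)/2$. Grouping consecutive terms of the exponential series gives
$$1-e^{-bH}=\sum_{j\text{ odd}}\frac{b^j}{j!}\,H^{j-1}\left(\frac G2+\Big(\frac12-\frac b{j+1}\Big)H^2\right).$$
Every term is PSD, so $e^{\beta\ell}$ has at most one positive eigenvalue. Its diagonal is $1$, and $\ell\le2$. □

### 4.3 Proof of Theorem 1.1

In case 1, take the matrix $A$ of Lemma 4.1. A basis has fewer than $k^2/2$ pairs, so the weights defined by $A$ and by $e^{\beta\ell}$ satisfy the hypothesis of (E2). Theorem 3.1 gives $h(\mu)\ge n^{-2-o(1)}$. In case 2, the same bound follows directly from Lemma 4.2. In both cases $K$ is bounded by a constant, and (8) gives the stated number of steps.

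In case 3, let $A=1+k^2\Delta\,\ell$. Its quadratic form is nonpositive on vectors with zero sum, so it is a repulsion matrix, with $\kappa\le1+k^2\Delta$. For $p\ne q$,
$$1\le\frac{A_{pq}}{k^2\Delta\,\ell(p,q)}\le1+\frac1{k^2}.$$
By (E2) and Theorem 3.1, $1/h(\mu)$ is polynomial in $n$ and $\Delta$. Since $K\le\Delta$, the bound (8) is polynomial as well.

These bounds hold for every rank-$k$ matroid on $D$, so Section 3.4 gives the approximation schemes. □

## 5. LIMITS

**Failure of log-concavity and dependence on $\kappa$.** Arrange four documents in a $2\times2$ grid, and let a basis consist of one document from each row. Let $A_{pq}=1$ within a column and $A_{pq}=\kappa>1$ across columns. This is a repulsion matrix.

The Hessian of $\sum_B\varphi(B)x^B$ has eigenvalues $\pm(\kappa+1)$ and $\pm(\kappa-1)$. Two are positive, so the polynomial is not log-concave. The two bases of weight $\kappa$ are not adjacent and the other two have weight $1$, so $h(\mu)\le2/\kappa$. Some polynomial dependence on $\kappa$ in Theorem 3.1 is therefore necessary.

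**The range of $\beta$.**

**THEOREM 5.1.** *Unless NP = RP, the sum model has no FPRAS in either of the following cases, even for partition matroids and $\lambda\equiv1$.*

1. *$\ell$ is the Jaccard distance or the Euclidean distance between unit vectors, and $\beta\ge6$ is fixed.*
2. *$\ell$ is a general metric of diameter at most one, and $\beta=k^{-1+\epsilon}$ for a fixed $0<\epsilon<1$.*

PROOF. *Part 1.* For a graph $G$, let $Z_G(b)=\sum_\sigma b^{m(\sigma)}$, where $\sigma$ assigns a sign to each vertex and $m(\sigma)$ counts the edges whose ends have equal signs. For fixed $0<b<1/3$, there is no FPRAS for $Z_G(b)$ on graphs of maximum degree three unless NP = RP [12, 20].

Given such a graph, create for each vertex $v$ a category with two documents $(v,+)$ and $(v,-)$. A basis takes one document from each category. Give $(v,s)$ the topic $(f,s)$ for each edge $f$ at $v$, and add private topics until it has three. All topic weights are $0$ or $1$. Documents from different categories share one topic if their vertices are adjacent and their signs agree, and otherwise they share none.

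The corresponding Jaccard distances are $4/5$ and $1$. So $Z$ is a known multiple of $Z_G(e^{-\beta/5})$. For the normalized topic vectors, the Euclidean distances are $2/\sqrt3$ and $\sqrt2$. So $Z$ is then a known multiple of $Z_G(e^{-\beta(\sqrt2-2/\sqrt3)})$. For $\beta\ge6$, both parameters are below $1/3$.

*Part 2.* Let $G$ have $m$ vertices and maximum cut size $C$. Put $N=(8m^2)^{\lceil1/\epsilon\rceil}$. Create $N$ categories for each vertex, each with one document of each sign, so that $k=mN$. Two distinct documents are at distance $1$ if their vertices are adjacent and their signs differ, and at distance $1/2$ otherwise. This is a metric.

The diversity of a basis is a multi-affine function of the fractions of plus signs at the vertices. It is therefore maximized when each vertex uses a single sign, and the maximum is $\frac12\binom k2+\frac12N^2C$. There are $2^k$ bases, so
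$$0\le\ln Z-\frac\beta2\binom k2-\frac{\beta N^2}2\,C\le k\ln2.$$
Since $\beta N^2/2=k^{1+\epsilon}/(2m^2)\ge4k$, an estimate of $Z$ within a factor of two determines $C$. Computing $C$ is NP-hard. □

## 6. CONCLUSION

Under any matroid constraint, local search with the Metropolis rule samples diverse sets in polynomial time in the three settings of Theorem 1.1. The triangle inequality suffices for approximate maximization, but for approximate counting it does not, unless NP = RP. The property we use in its place is that the pair weights form, exactly or nearly, a matrix with one positive eigenvalue.

Several questions remain open. We do not know whether the Jaccard distance allows constant $\beta$. Our sum-model results do not cover all distances of negative type, such as the cosine distance, and we do not treat a second matroid constraint or a coverage term. Finally, the exponent in our running time is large, and it would be useful to know whether a nearly linear number of steps suffices when $\kappa$ is bounded.
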